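# Decision Lists: Efficient Learners Cannot Match the Halving Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of decision lists over $n$ Boolean variables, with no noise and no restriction on the learner's hypotheses. The halving algorithm makes $O(n\log n)$ mistakes in exponential time, while the best known polynomial-time bound is the classical $O(n^2)$. We show that, under the standard sparse LPN assumption, every polynomial-time learner makes $\omega(n\log n)$ mistakes. If planted random label cover is hard, the lower bound becomes $n^{1+\Omega(1)}$. It is $n^{5/4-\varepsilon}$ if that problem is hard throughout the range in which we prove it hard for low-degree tests. The same assumptions rule out efficient learning of length-$k$ lists with $O(k\log n)$ mistakes or examples. They also give computational lower bounds for sleeping experts when some ordering of the experts has zero loss.

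## 1 Introduction

A decision list (Rivest, 1987) is an ordered sequence of rules of the form "if this literal is true, output this bit", in which the first applicable rule decides. In the mistake-bound model (Littlestone, 1988), a learner sees examples one at a time and must predict the label that an unknown list assigns to each.

Two classical algorithms apply to lists of length $k$ over $n$ variables. The halving algorithm takes a majority vote of all consistent lists and makes $O(k\log n)$ mistakes, in time $n^{O(k)}$. The level algorithm demotes every rule that causes a mistake and makes $O(kn)$ mistakes, in polynomial time (Helmbold et al., 1990; Blum, 1998). For lists of unrestricted length, the two bounds are $O(n\log n)$ and $O(n^2)$.

How close an efficient learner can come to the halving bound is an old question (Blum, 1992, 1998; Klivans and Servedio, 2006). To our knowledge, no earlier result excludes a polynomial-time learner that matches it up to a constant factor. The usual hardness arguments do not apply, for two reasons. A consistent list can always be found in polynomial time. Also, the learner need not predict with a list, so it does not help that short consistent lists are hard to find.

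We show that the halving bound cannot be matched, under average-case assumptions. Some assumption is needed: if $\mathrm{P}=\mathrm{NP}$, approximate counting implements halving in polynomial time.

The proof has two steps. First, we construct a batch of examples whose labels look random, although they are explained by a list that is much shorter than the batch. Second, we play many batches in succession on the same variables. After each batch, the few variables in its list are set to zero forever, and all the others are reused. The lists then concatenate into one target, and the learner pays for every batch.

**Contributions.** We construct the batches from an abstract source of hardness (Theorem 1) and turn them into a lower bound for unrestricted lists (Theorem 2). Our main results are a lower bound of $\omega(n\log n)$ under sparse LPN (Theorem 3) and a polynomially larger bound under planted label cover (Theorem 4). We support the second assumption with an unconditional bound against low-degree tests (Theorem 5). Section 5.2 treats short lists, PAC learning and sleeping experts.

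We do not determine the optimal exponent of $n$. Nor do we resolve Blum's weaker question of whether $\mathrm{poly}(k,\log n)$ mistakes are achievable efficiently.

Where the main text gives only a sketch, the appendix has the complete proof.

## 2 Background and related work

A decision list of length $k$ consists of rules $(\ell_1,b_1),\dots,(\ell_k,b_k)$ and a default bit. Each $\ell_j$ is a literal and each $b_j$ is a bit. A rule *fires* on $x\in\{0,1\}^n$ if its literal is true. The list outputs the bit of the first rule that fires, or the default bit if none does.

In round $t$, the learner receives $x_t$, predicts a bit, and then sees the label $y_t$. A learner is *efficient* if it spends time polynomial in $n$ and $t$ on round $t$. It may be randomized, and it may be told $k$. Let $\mathrm{MB}_A(n,k)$ be the supremum of the expected number of mistakes of learner $A$, over lists of length at most $k$ and example sequences fixed in advance. We write $\mathrm{MB}_A(n)=\mathrm{MB}_A(n,n)$.

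Two families of distributions, indexed by a size parameter, are *indistinguishable* if every polynomial-size family of randomized circuits accepts them with probabilities that differ by $o(1)$. Each of our lower bounds uses one of the following two assumptions.

**Assumption 1 (sparse LPN).** Fix any even $w\ge4$, any $\delta>0$ and any $\mu\in(0,1/2)$. Draw $s\in\mathbb F_2^R$ uniformly. A sample is a pair $(a,v)$, where $a$ is a uniform tuple of $w$ distinct indices in $[R]$ and
$$v=s_{a_1}+\dots+s_{a_w}+\eta,\qquad \eta\sim\mathrm{Bernoulli}(\mu).$$
As $R\to\infty$, a sequence of $\lfloor R^{w/2-\delta}\rfloor$ independent samples is indistinguishable from one in which the bits $v$ are uniform and independent.

This is the usual conjecture on noisy random XOR, which originates with Feige (2002) and Alekhnovich (2003). It is supported by statistical-query and sum-of-squares lower bounds (Feldman et al., 2015; Kothari et al., 2017). Bangachev et al. (2024) survey its uses.

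For the second assumption, fix $\gamma\in(0,1)$ and put
$$r=\lfloor\gamma\log_2N\rfloor,\qquad G=\mathbb F_2^r,\qquad Q=2^r,\qquad L=2r,\qquad m=NQ .$$
A label cover instance has $N$ left vertices with alphabet $[N]$ and $m$ right vertices with alphabet $G$. Right vertex $t$ has $L$ edges. Its $i$th edge has a left endpoint $u_{t,i}$ and a projection $\phi_{t,i}:[N]\to G$.

In a *null* instance, all endpoints and projections are uniform and independent. A *planted* instance is obtained from a null instance by drawing uniform $s\in[N]^N$ and $z\in G^m$ and resetting $\phi_{t,i}(s_{u_{t,i}}):=z_t$ for all $t$ and $i$.

**Assumption 2 (planted label cover with exponent $\gamma$).** As $N\to\infty$, planted and null instances are indistinguishable.

Chlamtáč et al. (2017) proposed random label cover as a source of hard instances with polynomial gaps. The parametrization here is ours. We expect the assumption to hold for every $\gamma<1/2$ (see Section 5.1), but any one $\gamma>0$ gives a polynomial separation. Our small right degree only weakens the assumption. A right vertex of larger degree can be split into groups of $L$ edges, with an independent uniform element of $G$ added to each group's projections.

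**Related work.** Winnow learns length-$k$ lists with $2^{O(k)}\log n$ mistakes. Klivans and Servedio (2006) and Servedio et al. (2012) improve the dependence on $k$ at the price of superpolynomial time. Known obstacles concern particular representations, such as short lists (Hancock et al., 1996) or low-weight polynomial threshold functions (Beigel, 1994; Servedio et al., 2012).

The closest lower bound for unrestricted learners is due to Servedio (2000). He constructs a subclass of decision lists that can be learned from $O(1)$ examples but, under a cryptographic assumption, requires almost $n$ examples in polynomial time. That bound lies below the halving bound of the full class. Computational gaps in sample complexity or regret are known for other problems, including agnostic learning of halfspaces over sparse vectors (Daniely et al., 2013) and online local learning (Awasthi et al., 2015). Like those works, we use a learner to distinguish structured data from random data.

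Decision lists are closely tied to sleeping experts, where the comparator is an ordering that follows its first awake expert (Kleinberg et al., 2010). The hardness result of Kanade and Steinke (2014) for that problem comes from agnostic learning, so it does not cover the case of a perfect ordering. For $K$ experts, Emamjomeh-Zadeh et al. (2021) give an efficient algorithm with loss $O(KL^*+K^2)$, where $L^*$ is the loss of the best ordering. Shayestehmanesh et al. (2019) prove information-theoretic lower bounds by concatenating independent games and permanently removing the winner of each. Theorem 2 uses their concatenation, with a hidden list in place of a single winner.

## 3 Short lists with unpredictable labels

From now on, $r\ge1$ is an integer, $G=\mathbb F_2^r$, $Q=2^r$ and $L=2r$. We begin with a stack of colored subsets of $G$. Translating the subsets, without changing their colors or their order, makes almost all of $G$ show either color.

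For $0\le j\le r$, let $C_j=\{z\in G:z_1=\dots=z_j=0\}$. For $j\in[r]$, *level $j$* consists of the indices $2j-1$ and $2j$. Both have color $b_{2j-1}=b_{2j}=j\bmod2$ and base set $J_{2j-1}=J_{2j}=C_j$. For a label $y\in\{0,1\}$, define the shifts
$$\Delta^y_{2j-1}=0,\qquad \Delta^y_{2j}=\begin{cases}\mathbf e_j&\text{if } j\equiv y \pmod 2,\\ 0&\text{otherwise,}\end{cases}$$
where $\mathbf e_j$ is the $j$th unit vector. Index $i\in[L]$ *covers* $z$ if $z\in J_i+\Delta_i^y$. Level $0$ consists of a single index $0$, which has color $0$ and covers every point.

**Lemma 1.** *For every $y$ and every $z\ne0$, the largest index that covers $z$ has color $y$.*

*Proof.* Since $C_j\cup(C_j+\mathbf e_j)=C_{j-1}$, a level $j\ge1$ covers $C_{j-1}$ if $j\equiv y$ and covers $C_j$ otherwise. Let $j^*$ be the position of the first nonzero coordinate of $z$. Every level below $j^*$ covers $z$, and no level above $j^*$ does. Level $j^*$ covers $z$ exactly when $j^*\equiv y$. The highest covering level is therefore whichever of $j^*-1$ and $j^*$ has parity $y$. ∎

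The stack acts as a visual secret sharing scheme (Naor and Shamir, 1994; Bogdanov et al., 2016): for uniform $z$, whether one given index covers $z$ says nothing about $y$. Pairs of indices do carry information about $y$. The next definition describes what is needed to hide those correlations from an efficient observer.

**Definition 1.** A *relay* with parameters $(r,m,\mathcal F,h)$ is a pair of efficiently samplable distributions, called planted and null, over arrays of sets
$$X_{t,i}(g)\subseteq\mathcal F,\qquad t\in[m],\ i\in[L],\ g\in G .$$
The numbers $m$, $Q$ and $|\mathcal F|$ are polynomially bounded in the size parameter. The planted sampler also outputs a hidden set $H\subseteq\mathcal F$ with $|H|\le h$. We require three properties.

- **(R1)** Under the planted distribution, each $t$ is *good* with probability at least $1-2/Q$. Here $t$ is good if there is a nonzero $z_t\in G$ such that, for all $i$ and $g$, the set $X_{t,i}(g)$ meets $H$ if and only if $g=z_t$.
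- **(R2)** For any fixed shifts $\Delta_{t,i}\in G$, the null distribution is unchanged when each $X_{t,i}(\cdot)$ is replaced by $X_{t,i}(\cdot+\Delta_{t,i})$.
- **(R3)** The planted and null arrays are indistinguishable.

For a relay and an integer $\lambda\ge1$, define
$$n_0=L|\mathcal F|+\Big\lceil\frac m{\lambda Q}\Big\rceil(eQ)^\lambda+1,\qquad \bar k=Lh+\frac{4m}{\lambda Q}+3. \tag{1}$$

**Theorem 1.** *There is a map from an array $X$ and labels $y\in\{0,1\}^m$ to examples $x_1,\dots,x_m$ over at most $n_0$ variables with the following properties, when $y$ is uniform and independent of the relay.*

1. *If $X$ is null, then $(x_1,\dots,x_m)$ is independent of $y$.*
2. *If $X$ is planted, there is a list of distinct unnegated variables, of expected length at most $\bar k$, such that on each $x_t$ some rule fires and the first such rule outputs $y_t$.*

*The examples, and given $H$ also the list, can be computed in time $\mathrm{poly}(n_0,m,Q)$.*

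*Proof sketch.* Each index $i$ gets its own copy of $\mathcal F$. In round $t$ we switch on, in that copy, the sets $X_{t,i}(g)$ with $g\in J_i+\Delta_i^{y_t}$. The list scans the copies of $H$ from $i=L$ down to $i=1$, so Lemma 1 makes it correct on good rounds. Extra variables at the top of the list repair the other rounds, up to $\lambda$ rounds per variable. ∎

We call these $m$ labeled examples a *batch*.

## 4 Mistake bounds for efficient learners

We first convert the ratio $m/\bar k$ into a lower bound for unrestricted lists. We then construct a relay from each assumption.

### 4.1 From short lists to unrestricted lists

A batch needs up to $n_0$ variables, but its list uses only about $\bar k$ of them. The others remain available for later batches.

**Theorem 2.** *Fix a relay and $\lambda$, and let $n\ge2n_0$ be polynomially bounded in the size parameter. For every efficient learner $A$ and all large values of that parameter,*
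$$\mathrm{MB}_A(n)\ \ge\ \frac{nm}{20\,\bar k}.$$

*Proof sketch.* Play about $n/(4\bar k)$ independent batches. After each one, set the variables of its list to zero forever. The concatenated list is consistent with the whole sequence. A learner that does noticeably better than guessing on an average batch would violate (R3). ∎

### 4.2 Sparse LPN

**Theorem 3.** *Under Assumption 1, every efficient learner $A$ has $\mathrm{MB}_A(n)=\omega(n\log n)$.*

The work is in constructing a relay whose hidden set is polynomially smaller than $m$.

**Lemma 2.** *Under Assumption 1, for every constant $r$ there are a constant $c\ge2$ and a relay with size parameter $R$ such that*
$$m=\lfloor R^{c-1/2}\rfloor,\qquad |\mathcal F|=(RQ)^{c-1},\qquad h=R^{c-1}.$$

*Proof sketch.* Take $G$-valued equations with $2c$ variables each. Just below $R^c$ equations, there are many groups of $L$ equations that share their last $c$ variables. Within such a group, the first $c$ variables and the right-hand side of each equation determine the same hidden value $z_t$, barring noise.

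Reading all $c$ variables would need $R^c$ hidden features, which is more than the number of equations. We read only $c-1$ of them, and arrange for the resulting errors to fall on a small set of assignments. This step is a variant of the approximation of parity by narrow DNFs due to Blais and Tan (2015). ∎

*Proof of Theorem 3.* Fix $r$ and take the relay of Lemma 2. Given $n$, choose the largest $R$ with $4m^2\le n$, so that $m=\Theta(\sqrt n)$. Put $\lambda=\lfloor\ln m/\ln(eQ)\rfloor$.

For large $n$, (1) gives $n_0\le2m^2\le n/2$. Since $h=o(m/\log m)$, it also gives $\bar k=(4+o(1))\,m/(\lambda Q)$. By Theorem 2, for all large $n$,
$$\mathrm{MB}_A(n)\ \ge\ \frac{n\lambda Q}{80+o(1)}\ \ge\ \frac{Q}{200\ln(eQ)}\;n\ln n .$$
The constant $Q=2^r$ can be taken arbitrarily large. ∎

### 4.3 Planted label cover

A label cover instance is already a relay, and it allows $Q$ to grow polynomially.

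**Theorem 4.** *Under Assumption 2 with exponent $\gamma$, every efficient learner $A$ has*
$$\mathrm{MB}_A(n)=\Omega\big(n^{1+\gamma/2}/\log^2n\big).$$
*If the assumption holds for all $\gamma<1/2$, then $\mathrm{MB}_A(n)=\Omega(n^{5/4-\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* Set
$$\mathcal F=[N]^2,\qquad H=\{(u,s_u):u\in[N]\},\qquad X_{t,i}(g)=\{(u_{t,i},a):\phi_{t,i}(a)=g\}.$$
In a planted instance, $X_{t,i}(g)$ meets $H$ exactly when $g=z_t$. Since $z_t=0$ with probability $1/Q$, (R1) holds. A translate of a uniform function is uniform, which gives (R2). The assumption gives (R3).

Take $\lambda=1$. Then $n_0\le(L+4)N^2$ and $\bar k=(L+4)N+3$. Choose the largest $N$ with $2(L+4)N^2\le n$, so that $N=\Theta(\sqrt{n/\log n})$. Now $m/\bar k=\Omega(N^\gamma/\log N)$, and Theorem 2 completes the proof. ∎

## 5 Evidence and consequences

### 5.1 Low-degree tests for planted label cover

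Assumption 2 is less established than Assumption 1, so we check it against low-degree tests (Hopkins, 2018). We measure degree by the number of samples involved, following Brennan et al. (2021).

The *full view* of right vertex $t$ is $(u_{t,i},\phi_{t,i})_{i\in[L]}$. Its *reduced view* consists of an independent uniform label $y_t$, the endpoints $u_{t,i}$, and the sets $\phi_{t,i}^{-1}(J_i+\Delta_i^{y_t})$. The reduced view determines the labeled example of round $t$. A *test of degree $D$* is a sum of arbitrary real functions, each of which depends on the views of at most $D$ right vertices.

**Theorem 5.** *Fix $\gamma\in(0,1)$ and $\varepsilon>0$. Let $f$ be a test of degree at most $N^{1-2\gamma-\varepsilon}$ on full views, or of degree at most $N^{1-\gamma-\varepsilon}$ on reduced views. Then, uniformly in $f$,*
$$\big|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f\big|\le o(1)\sqrt{\mathrm{Var}_{\rm null}f}.$$

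*Proof sketch.* Two independent left labelings typically agree on $O(1)$ vertices. Their likelihood ratios are correlated at a right vertex only if at least two of its edges end at such vertices. ∎

The first case supports Assumption 2 for all $\gamma<1/2$. The second suggests that our construction is harder than Theorem 4 shows. Our reductions use (R3) only through the labeled examples. So if reduced views are indistinguishable for all $\gamma<1$, the same proof gives $\Omega(n^{3/2-\varepsilon})$ mistakes. We have proved that premise only for low-degree tests.

### 5.2 Extensions to other models

**Short lists and PAC learning.** A single batch gives lower bounds in terms of the length of the list. By an efficient PAC learner we mean a polynomial-time algorithm that, under every distribution, outputs a polynomial-time evaluable hypothesis with expected error at most $1/10$.

**Corollary 1.** *Under Assumption 1, no efficient learner has $\mathrm{MB}_A(n,k)=O(k\log n)$. Under Assumption 2 with exponent $\gamma$, none has $\mathrm{MB}_A(n,k)\le k^{\alpha}\,\mathrm{polylog}\,n$ for a constant $\alpha<1+\gamma$. Both statements also hold for the sample complexity of efficient PAC learners.*

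**Sleeping experts.** Suppose that some ordering of $K$ sleeping experts has zero loss. Exponential weights over all $K!$ orderings then has expected loss $O(K\log K)$. An efficient algorithm cannot match this.

**Corollary 2.** *For every efficient sleeping experts algorithm, there is a sequence with losses in $\{0,1\}$ on which some ordering has zero loss and the algorithm's expected loss is $\omega(K\log K)$ under Assumption 1, or $\Omega(K^{1+\gamma/2}/\log^2K)$ under Assumption 2.*

*Proof.* Let $n=\lfloor K/2\rfloor$ and use the sequences from the proof of Theorem 2. For each variable $j$ and bit $b$, create an expert $(j,b)$. It is awake when variable $j$ equals $1$, and its loss is $\mathbf 1[b\ne y_t]$.

Some rule of the target fires in every round, so an ordering that begins with the target's rules has zero loss. Predicting the bit of the expert that the algorithm chooses gives a learner whose mistakes equal the algorithm's loss. Apply Theorems 3 and 4. ∎

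In particular, the additive term in an efficient guarantee of the form $\alpha(K)L^*+\beta(K)$ obeys these lower bounds, however large $\alpha(K)$ is.

## 6 Conclusion

Under sparse LPN, the halving bound for decision lists is not achievable in polynomial time, even though consistent lists are easy to find. Under planted label cover, efficiency costs a polynomial factor. The exponent remains open: our conditional bound approaches $5/4$, the low-degree calculation points to at least $3/2$, and the level algorithm achieves $2$. A lower bound of $n^{2-\varepsilon}$ would follow by the argument of Theorem 2 from batches in which lists of length $n^{\varepsilon/2}$ explain $n^{1-\varepsilon/2}$ unpredictable labels. Such batches, for every $\varepsilon>0$, would also answer Blum's question in the negative.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Cut $[m]$ into $\lceil m/(\lambda Q)\rceil$ windows of at most $\lambda Q$ rounds each. We use three kinds of variables.

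- For $i\in[L]$ and $f\in\mathcal F$, the variable $(i,f)$ equals $1$ in round $t$ exactly when
$$f\in\bigcup_{g\in J_i}X_{t,i}(g+\Delta_i^{y_t}).$$
- For each nonempty set $U$ of at most $\lambda$ rounds within one window, a *patch* variable equals $1$ exactly in the rounds of $U$.
- One *constant* variable equals $1$ in every round.

A window has at most $\sum_{j\le\lambda}\binom{\lambda Q}{j}\le(eQ)^\lambda$ patch variables. Hence there are at most $n_0$ variables in all.

*Null arrays.* The examples are a fixed function of the shifted array $X_{t,i}(\cdot+\Delta_i^{y_t})$. By (R2), that array has the same law for every value of $y$. This proves the first claim.

*Planted arrays.* In each window, separate the rounds that are not good according to their label, and cut each of the two classes into as few sets of size at most $\lambda$ as possible. The list has three parts, in this order:

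1. the patch variable of each of these sets, with the common label of its rounds;
2. for $i=L,L-1,\dots,1$, the variables $(i,f)$ with $f\in H$, with bit $b_i$;
3. the constant variable, with bit $0$.

These variables are distinct, and the last rule always fires. In a round that is not good, exactly one rule of the first part fires, and it is correct.

In a good round, no rule of the first part fires. Some rule $(i,f)$ with $f\in H$ fires exactly when $z_t\in J_i+\Delta_i^{y_t}$, that is, when index $i$ covers $z_t$. The constant rule plays the role of index $0$. Since $z_t\ne0$, Lemma 1 shows that the output is $y_t$.

A window with $B$ rounds that are not good contributes at most $B/\lambda+2$ patch rules. By (R1), the expected length of the list is at most
$$\frac{2m}{\lambda Q}+2\Big(\frac m{\lambda Q}+1\Big)+Lh+1=\bar k .$$
Every step takes the stated time. ∎

## B Proofs for Section 4

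### B.1 Proof of Theorem 2

*The sequence.* Let $P=\lceil n/(4\bar k)\rceil$. Draw $P$ independent planted batches, together with their lists from Theorem 1. Initially all $n$ variables are alive.

Batch $p$ is *played* if the lists of batches $1,\dots,p-1$ have total length at most $n/2$. In that case at least $n/2\ge n_0$ variables are alive. We identify the variables of the batch with the first alive variables, set all other variables to zero, and present its $m$ examples. The variables of its list then die.

The played batches form an initial segment. Since $(p-1)\bar k\le n/4$ for $p\le P$, Markov's inequality shows that each batch is played with probability at least $1/2$.

*The target.* Concatenate the lists of the played batches in chronological order. No variable occurs twice, so the length is at most $n$. In a round of batch $p$, the variables of all earlier lists are dead and equal zero. Some rule in the list of batch $p$ fires, so later lists are never reached. The concatenation therefore labels every example correctly.

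*The mistakes.* Let $Z$ be the expected total number of mistakes of $A$ on this random sequence. Consider the following test on an array $X$.

1. Choose $p\in[P]$ uniformly and sample planted batches $1,\dots,p-1$. Reject if batch $p$ would not be played.
2. Build batch $p$ from $X$ and fresh uniform labels. This does not require a hidden set for $X$.
3. Run $A$ on batches $1,\dots,p$. Accept if it errs on a uniformly chosen round of batch $p$.

The test runs in polynomial time. If $X$ is planted, it accepts with probability $Z/(Pm)$.

If $X$ is null, the labels of batch $p$ are uniform and independent of its examples and of all earlier batches. Each prediction in that batch is then wrong with probability exactly $1/2$. So the test accepts with probability at least $1/4$. By (R3),
$$Z\ \ge\ \Big(\frac14-o(1)\Big)Pm\ \ge\ \Big(\frac1{16}-o(1)\Big)\frac{nm}{\bar k}.$$

The sequence is independent of the learner's random choices. Hence some fixed sequence, consistent with a list of length at most $n$, causes at least $Z$ mistakes in expectation. Because (R3) concerns circuits, $n$ can be built into the test. The conclusion thus holds simultaneously for all $n\ge 2n_0$ below any fixed polynomial in the size parameter. ∎

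### B.2 Proof of Lemma 2

Put
$$\beta=\frac1{8LQ},\qquad \mu=\frac1{4rLQ},\qquad \delta=\frac1{4L},$$
and choose $c\ge2$ with $(1-\beta^{Q-1})^c\le\beta$. All of these are constants.

*Step 1: reading a sum from $c-1$ of its terms.* A *line* in $G^c$ is a set of $Q$ points obtained by fixing all coordinates but one. Write $(j,\tau)$ for the line in which coordinate $j$ is free and the others equal $\tau\in G^{c-1}$.

Let $\mathcal B\subseteq G^c$. A line is *decisive* if exactly one of its points lies outside $\mathcal B$. It then *announces* the sum of the coordinates of that point. A point $\sigma$ is *readable* if $\sigma\notin\mathcal B$ and some decisive line passes through it. Every decisive line through a readable point $\sigma$ announces $\sigma_1+\dots+\sigma_c$, because $\sigma$ is its only point outside $\mathcal B$.

Put each point in $\mathcal B$ independently with probability $\beta$. The $c$ lines through a point are disjoint apart from that point. So a given point fails to be readable with probability at most $\beta+(1-\beta^{Q-1})^c\le2\beta$. Fix a set $\mathcal B$ for which at most a $2\beta$ fraction of the points are not readable.

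*Step 2: equations over $G$.* Draw $s\in G^R$ uniformly, and take $S=\lfloor R^{c-\delta}\rfloor$ independent samples $(a,v)$. Here $a$ is a uniform tuple of $2c$ distinct indices and
$$v=s_{a_1}+\dots+s_{a_{2c}}+\eta,$$
where $\eta\in G$ has independent $\mathrm{Bernoulli}(\mu)$ coordinates. These are the planted samples. In the null samples, the values $v$ are uniform and independent.

The two are indistinguishable. To see this, replace the $r$ coordinates of the right-hand sides by uniform bits, one coordinate at a time. Consecutive hybrids are indistinguishable by Assumption 1 with $w=2c$, since a reduction can generate the other coordinates itself on the same tuples.

*Step 3: groups of equations.* Call $(a_{c+1},\dots,a_{2c})$ the *center* of a sample. The centers are independent and uniform over $B=(1-o(1))R^c$ possibilities. Let $Y$ count the centers that occur at least $L$ times. Then
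$$\mathbb EY\ \ge\ B\binom SL B^{-L}(1-1/B)^S=(1-o(1))\frac{R^{c-1/4}}{L!}.$$
Changing one sample changes $Y$ by at most one, so $\mathrm{Var}\,Y\le S$ by the Efron–Stein inequality. By Chebyshev's inequality, $Y\ge m$ with probability $1-o(1)$.

If $Y<m$, let every set in the array be empty. Otherwise take the lexicographically first $m$ such centers, and the first $L$ samples with each center. For the $i$th sample of center $t$, let $a^{t,i}$ be its first $c$ indices and $v_{t,i}$ its right-hand side. This selection depends only on the index tuples.

*Step 4: the array.* For a tuple $a$, write $s_a$ for the corresponding tuple of entries of $s$, and $a_{-j}$ for $a$ with its $j$th entry deleted. Define
$$\mathcal F=[R]^{c-1}\times G^{c-1},\qquad H=\{(a,s_a):a\in[R]^{c-1}\},$$
$$X_{t,i}(g)=\big\{(a^{t,i}_{-j},\tau):\ \text{the line }(j,\tau)\text{ is decisive and announces }g+v_{t,i}\big\}.$$

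The array is computed efficiently from the samples, so Step 2 gives (R3). Shifting $X_{t,i}$ is the same as shifting $v_{t,i}$. In the null case these values are uniform, independent of one another and independent of the tuples. This gives (R2).

For (R1), condition on index tuples with $Y\ge m$, and fix $t$. Let $z_t$ be the sum of the entries of $s$ over center $t$, and put $\sigma^i=s_{a^{t,i}}$. Then $z_t$ is uniform in $G$, and each $\sigma^i$ is uniform in $G^c$. Suppose that $z_t\ne0$, that every $\sigma^i$ is readable, and that all $L$ samples have zero noise. Since $G$ has characteristic two, the coordinates of $\sigma^i$ sum to $z_t+v_{t,i}$.

The feature $(a^{t,i}_{-j},\tau)$ belongs to $H$ exactly when the line $(j,\tau)$ passes through $\sigma^i$. At least one decisive line does so, and all that do announce $z_t+v_{t,i}$. Hence $X_{t,i}(g)$ meets $H$ exactly when $g=z_t$, and $t$ is good.

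By a union bound, for large $R$ the probability that $t$ is not good is at most
$$\frac1Q+2\beta L+r\mu L+o(1)=\frac3{2Q}+o(1)\le\frac2Q .\qquad∎$$

## C Proofs for Section 5

### C.1 Proof of Theorem 5

Given the left labeling $s$, the planted views $V_1,\dots,V_m$ are independent and identically distributed. Let $\Lambda_s$ be the likelihood ratio of one view with respect to the null law, and put $\theta(s,s')=\mathbb E_{\rm null}[\Lambda_s\Lambda_{s'}]-1$.

The likelihood ratio of all the views is $\sum_{U\subseteq[m]}g_U$, where
$$g_U=\mathbb E_s\prod_{t\in U}(\Lambda_s(V_t)-1).$$
Under the null law, $g_U$ is orthogonal to every function that ignores some view in $U$. In particular, the $g_U$ are mutually orthogonal. Moreover $\|g_U\|^2=\mathbb E\,\theta(s,s')^{|U|}$, for independent uniform $s$ and $s'$. By Cauchy–Schwarz, for tests of degree $D$ it suffices to prove
$$\sum_{d=1}^D\binom md\,\mathbb E\,\theta(s,s')^d=o(1). \tag{2}$$

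*One view.* Condition on the endpoints $u_i$ and, for reduced views, on the label $y$. For full views, put $\xi_i=\phi_i(s_{u_i})$ and $\kappa=Q$. For reduced views, put $\xi_i=\mathbf 1[\phi_i(s_{u_i})\in J_i+\Delta_i^y]$ and $\kappa=2$.

In both cases $\xi_i$ takes $\kappa$ values. It has the same marginal law $\nu_i$ in the planted and null models, and each value has probability at least $1/Q$. If $\nu$ is the planted joint law of $\xi$, then $\Lambda_s=\nu(\xi)/\prod_i\nu_i(\xi_i)$.

Let $I=\{i:s_{u_i}=s'_{u_i}\}$. Under the null law, the vectors $\xi$ for $s$ and for $s'$ agree on $I$ and are independent elsewhere. The conditional expectation of $\Lambda_s\Lambda_{s'}$ is therefore
$$\sum_{\xi_I}\frac{\nu(\xi_I)^2}{\prod_{i\in I}\nu_i(\xi_i)} .$$
This is at least $1$, with equality when $|I|\le1$. If $I$ contains distinct indices $i$ and $j$, it is at most
$$Q^{|I|-2}\sum_{\xi_i,\xi_j}\frac{\nu(\xi_i,\xi_j)^2}{\nu_i(\xi_i)\nu_j(\xi_j)}\ \le\ Q^{|I|-2}\sum_{\xi_i,\xi_j}\frac{\nu(\xi_i,\xi_j)}{\nu_j(\xi_j)}\ =\ \kappa Q^{|I|-2}.$$
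In particular, $0\le\theta\le Q^L$ always.

Let $W=|\{u:s_u=s'_u\}|$. Given $s$ and $s'$, we have $|I|\sim\mathrm{Bin}(L,W/N)$. When $W\le N/(LQ)$, the inequality $e^x-1-x\le x^2$ on $[0,1]$ gives
$$\theta\ \le\ \frac{\kappa}{Q^2}\sum_{j\ge2}\frac{(LQW/N)^j}{j!}\ \le\ \kappa\Big(\frac{LW}N\Big)^2 .$$

*Summing over degrees.* We have $W\sim\mathrm{Bin}(N,1/N)$, whose factorial moments are at most $1$. Hence $\mathbb EW^j\le j^j$ and $\Pr[W\ge j]\le1/j!$ for integers $j\ge1$. In both cases of the theorem, $\kappa QD\le2N^{1-\varepsilon}$.

Since $m=NQ$ and $d!\ge(d/e)^d$, the event $W\le N/(LQ)$ contributes to (2) at most
$$\sum_{d=1}^D\frac{(NQ)^d}{d!}\Big(\frac{\kappa L^2}{N^2}\Big)^d(2d)^{2d}\ \le\ \sum_{d=1}^D\Big(\frac{4eL^2\kappa Qd}N\Big)^d\ \le\ \sum_{d\ge1}\big(8eL^2N^{-\varepsilon}\big)^d=o(1).$$
The complementary event contributes at most $D\,(mQ^L)^D\,2^{1-N/(LQ)}$. This is also $o(1)$, because $D\log(mQ^L)=O(N^{1-\varepsilon}\log^2N/Q)$ is negligible compared with $N/(LQ)$, which tends to infinity. This proves (2). ∎

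### C.2 Proof of Corollary 1

Take a single batch with the parameters of Theorem 3 or Theorem 4, and pad its examples with zeros to $n$ variables. Let $k=\lceil10\bar k\rceil$. By Markov's inequality, a planted batch is consistent with a list of length at most $k$ with probability at least $9/10$. We cut the learner off at its polynomial time bound on all other inputs.

An online learner errs on a uniformly chosen round of a null batch with probability $1/2$. On a planted batch, it does so with probability at most $1/10+\mathrm{MB}_A(n,k)/m$. By (R3), $\mathrm{MB}_A(n,k)\ge m/4$ for large $n$.

Now suppose that a PAC learner uses at most $m/4$ examples. Train it on independent uniform rounds of the batch, and evaluate its hypothesis on one more uniform round. That round is absent from the training sample with probability at least $3/4$. So on a null batch the error probability is at least $3/8$. On a planted batch it is at most $1/10+1/10$. This contradicts (R3).

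Both the mistake bound and the sample complexity are therefore at least $m/4$. With the parameters of Theorem 3, $m/k=\Omega\big((Q/\log Q)\log n\big)$, where the implied constant is absolute and $Q$ is arbitrarily large. With those of Theorem 4, $m=\Omega(k^{1+\gamma}/\log^2n)$ and $k=n^{1/2+o(1)}$. These give the two claims. ∎
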